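# A Facet Criterion and Superexponentially Many Facets for Single Product Scheduling with Changeover Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Magnanti and Vachani determined which of their partitioning inequalities are facets of the single product scheduling polytope with changeover costs and all-or-nothing production. We extend their theorem in three ways, keeping their assumption that the first period has no demand. First, we characterize all non-trivial facets. They are given by the valid inequalities built on a chain of time intervals that pass an endpoint test and a rank test, both stated in terms of production plans. Second, we generalize the partitioning inequalities to allow arbitrary nonnegative weights. For partitions whose blocks have enough capacity, and which either omit some period or have a single block, the resulting facets correspond one-to-one to the vertices of a covering polyhedron. Third, if the inventory can reach $D$ units and $D$ is large, this class contains $D^{\Omega(D)}$ facets, each requiring integer coefficients of size $2^{\Omega(D)}$. Thus, when $D$ is at least a fixed fraction of the horizon $T$, the polytope has $T^{\Theta(T)}$ facets, although one can optimize over it in $O(T^2)$ time.

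---

A machine that makes one product at a time usually incurs a cost whenever it is switched to a new product. Cutting plane methods for scheduling such a machine draw their cuts from the single product problem, so their reach depends on what is known about its facets. Magnanti and Vachani (1987) introduced the partitioning inequalities for this problem. Their main theorem gives necessary and sufficient conditions for one of these inequalities to be a facet. They left open how far the inequalities can be generalized, and whether the convex hull can be characterized completely, as the polynomial solvability of the problem suggests.

This paper addresses both questions. Theorem 1 gives necessary and sufficient conditions that cover every non-trivial facet. Theorem 2 treats a weighted version of the partitioning inequalities and, under stated conditions on the partition, reduces the facet question to one about a covering polyhedron. Theorem 3 uses this reduction to show how large a complete description must be. Even with one unit of demand in every second period, the number of facets is $T^{\Theta(T)}$. Up to the constant in the exponent, no 0-1 polytope of the same dimension has more.

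Section 1 reviews earlier work, and Section 2 states the model. Sections 3, 4 and 5 prove the three theorems. Section 6 discusses separation, and Section 7 concludes.

## 1. Literature

The closest predecessor of this paper, after Magnanti and Vachani (1987), is Magnanti and Sastry (2002). They study the same model, give a reformulation, and identify a larger class of facets, the skip inequalities, which may leave some periods out.

A variant that identifies setup with production is known as the discrete lot-sizing and scheduling problem. Van Hoesel and Kolen (1994) give an exact formulation of it with additional variables. Van Eijl (1996) studies the general form of its facets and several families of them, and van Eijl and van Hoesel (1997) treat Wagner-Whitin costs. For continuous production with start-up costs, van Hoesel, Wagelmans and Wolsey (1994) describe the uncapacitated convex hull, and Constantino (1996) gives inequalities for the capacitated case. Pochet and Wolsey (2006) survey these models.

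We know of no earlier characterization of all facets of the present model in its original variables, and of no superexponential bound on their number. In the explicit families known to us, the production variables carry a bounded number of distinct coefficients (0 and 1 in the partitioning and skip inequalities). Each facet of Theorem 3 has $\Omega(D)$ distinct production coefficients.

Several of our tools are borrowed. The interval expressions $Y_I$ below are the building blocks of Magnanti and Vachani's inequalities. Local exchange arguments that restrict the signs of facet coefficients are standard in the work just cited. The polyhedron of Section 4 is a blocking polyhedron in the sense of Fulkerson (1971), and the subadditive functions of Corollary 1 come from Gomory (1969) and Aráoz (1974).

For general 0-1 polytopes, Bárány and Pór (2001) showed by a random construction that the number of facets can be superexponential. Castillo and Ferroni (2026) gave explicit examples with almost factorially many facets. We use the upper bound of Fleiner, Kaibel and Rote (2000): for large $d$, a $d$-dimensional 0-1 polytope has at most $30(d-2)!$ facets.

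## 2. Problem Statement and Formulation

Let one unit of demand fall in each of the periods $t_1<\dots<t_n=T$. Following Magnanti and Vachani, we assume throughout that $t_1\ge2$, so that $t_k\ge k+1$ for all $k$. The variables $w_t$, $y_t$ and $z_t$ indicate production, setup and changeover in period $t$. The initial state $y_0\in\{0,1\}$ is given. The constraints are

$$\sum_{t\le t_k}w_t\ge k\qquad(1\le k<n),\tag{1}$$

$$\sum_{t=1}^Tw_t=n,\tag{2}$$

$$w_t\le y_t\qquad\text{for all }t,\tag{3}$$

$$z_t+y_{t-1}-y_t\ge0\qquad\text{for all }t,\tag{4}$$

$$0\le w_t,\,y_t,\,z_t\le1\qquad\text{for all }t.\tag{5}$$

A *solution* is an integer point satisfying (1)-(5), and $\mathbb C$ is the convex hull of the solutions. A facet is *trivial* if one of these constraints defines it. A solution is *tight* for an inequality if it satisfies it with equality.

The set $W=\{t:w_t=1\}$ of a solution is its *plan*. The machine is *on* in period $t$ if $y_t=1$, and $z_t$ is *minimal* if $z_t=\max(0,y_t-y_{t-1})$. We write $[a,b]$, $(a,b]$ and $[a,b)$ for intervals of periods.

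**Lemma 1.** Let $d_1<\dots<d_l$, and let $E\subseteq[1,d_l]$ satisfy $|E\cap[1,d_k]|\ge k+1$ for all $k$. Call an $l$-subset of $E$ *timely* if it has at least $k$ elements in $[1,d_k]$ for all $k$. Then every element of $E$ is omitted by some timely set. Moreover, if $\sum_{t\in V}\alpha_t$ is the same for all timely sets $V$, then $\alpha$ is constant on $E$.

**Proof.** List $E$ as $e_1<e_2<\cdots$, so that $e_{k+1}\le d_k$. Every $l$-subset of $\{e_1,\dots,e_{l+1}\}$ is timely, and so is $\{e_1,\dots,e_{l-1},e_j\}$ for every $j\ge l$. Comparing these sets gives both claims. ∎

Lemma 1 applies to $E=[1,T]$ and the plans. Given $t$, take a plan that omits $t$, with $y=w$ and all $z_j=1$. Either raising $y_t$ or lowering $z_t$ preserves feasibility. So an equation satisfied by all solutions involves only $w$, and by Lemma 1 it is a multiple of (2). Hence $\dim\mathbb C=3T-1$, and a facet determines its inequality up to a positive factor and a multiple of (2).

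## 3. Characterizing the Facets of the Single Product Model

### Chain Inequalities

For an interval $I=[a,b]$, let

$$Y_I=y_a+z_{a+1}+\dots+z_b .$$

If $I$ and $I'$ intersect, then

$$Y_I+Y_{I'}=Y_{I\cap I'}+Y_{I\cup I'}.\tag{6}$$

Let $\chi_I(W)$ equal 1 if the plan $W$ meets $I$, and 0 otherwise.

A *chain* is a sequence of distinct intervals whose left ends are nondecreasing and whose right ends are nondecreasing. For a chain $\mathcal I$, a real vector $\alpha$ and weights $\lambda_I>0$, consider

$$\sum_{t=1}^T\alpha_tw_t+\sum_{I\in\mathcal I}\lambda_IY_I\ge\delta .\tag{CI}$$

We call CI a *chain inequality* if $\mathcal I$ is nonempty and each member has at least two periods.

**Proposition 1.** Every solution with plan $W$ satisfies $Y_I\ge\chi_I(W)$ for all intervals $I$. For any chain and any plan $W$, some solution with plan $W$ satisfies $Y_I=\chi_I(W)$ for all members $I$ of the chain. Consequently, CI is valid if and only if every plan satisfies

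$$\sum_{t\in W}\alpha_t+\sum_{I\in\mathcal I}\lambda_I\chi_I(W)\ge\delta.\tag{7}$$

**Proof.** Constraints (4) and $z\ge0$ give $Y_I\ge y_t\ge w_t$ for $t\in I$.

For the second claim, turn the machine off in exactly those periods that lie in a member missed by $W$, and take $z$ minimal. Then $Y_I$ counts the maximal runs of on periods within $I$, so it is 0 if $W$ misses $I$. Suppose a member $I$ contained two runs. An off period between them would lie in a member that is entirely off. That member would start after $I$ starts and end before $I$ ends, which is impossible in a chain. ∎

We call the solution just constructed the *completion* of $W$ for the chain.

For any inequality $\alpha w+\beta y+\gamma z\ge\delta$, put $\gamma_{T+1}=0$ and

$$\varepsilon_t=\beta_t+\gamma_t-\gamma_{t+1}.$$

Together with $\gamma_1$, the vectors $\beta$ and $\varepsilon$ determine $\gamma$. In CI, the numbers $\beta_t$, $\varepsilon_t$ and $\gamma_t$ are the total weights of the members that start at $t$, that end at $t$, and that contain both $t-1$ and $t$, respectively.

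**Proposition 2.** Suppose a facet lies in none of the hyperplanes

$$z_t=0,\qquad z_t=1,\qquad y_t=1,\qquad z_t+y_{t-1}-y_t=0.\tag{8}$$

Then its inequality has $\gamma_1=0$ and $\beta,\gamma,\varepsilon\ge0$. Moreover, every non-trivial facet is defined by a chain inequality.

**Proof.** Some tight solution has $z_t=0$, and raising $z_t$ is feasible, so $\gamma_t\ge0$. If $\gamma_t>0$, then $z_t$ is minimal in every tight solution. The minimal $z_1$ is 0 when $y_0=1$ and is $y_1$ when $y_0=0$. Either case would put the facet in a hyperplane (8), so $\gamma_1=0$.

Next, some tight solution has $y_t=0$ and $z_t+y_{t-1}\ge1$. If $\gamma_t=0$, take one with $y_t=0$ and set $z_t=1$. If $\gamma_t>0$, take one in which (4) is slack; minimality of $z_t$ then forces $y_{t-1}=1$ and $y_t=0$. Raising $y_t$ in this solution is feasible, so $\beta_t\ge0$.

It follows that $\varepsilon_t\ge0$ when $\gamma_{t+1}=0$. Otherwise, take a tight solution with $z_{t+1}=1$, which has $y_t=0$. Setting $y_t=z_t=1$ and $z_{t+1}=0$ is feasible and changes the lefthand side by at most $\varepsilon_t$. So again $\varepsilon_t\ge0$.

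A non-trivial facet lies in no hyperplane (8), so these sign conditions apply to it. Put $B_t=\beta_1+\dots+\beta_t$ and $A_t=B_{t-1}-\gamma_t$. Both sequences are nondecreasing, with $A_1=0$ and $A_{T+1}=B_T$. For real $u$ with $0<u\le B_T$, define

$$a(u)=\min\{t:B_t\ge u\},\qquad b(u)=\max\{t:A_t<u\}.$$

Since $A_t\le B_{t-1}$, we have $a(u)\le b(u)\le T$. Both functions are nondecreasing, so the intervals $[a(u),b(u)]$ form a chain. Let $\lambda_I$ be the length of the set of $u$ that give the interval $I$, and discard members of weight zero. Now $a(u)=t$ exactly when $B_{t-1}<u\le B_t$, and $a(u)<t\le b(u)$ exactly when $A_t<u\le B_{t-1}$. Therefore $\sum\lambda_IY_I=\beta y+\gamma z$.

If the chain were empty, the inequality would involve only $w$. It would then follow from (1), (2) and $0\le w\le1$, since that system is totally unimodular, and the facet would be trivial. If some member were a single period $\{t\}$, then by Proposition 1 we could replace its term $y_t$ by $w_t$ and keep validity. The facet would lie in $w_t=y_t$ and again be trivial. ∎

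### Non-Trivial Facets

Fix a valid chain inequality, and call a plan *tight* if it satisfies (7) with equality.

Two consecutive members $[a,b]$ and $[a',b']$ *cross* if $a<a'\le b<b'$. Their intersection is *free* if every tight plan that meets both members also meets the intersection. Inserting all free intersections into $\mathcal I$ gives a chain $\mathcal I^+$.

The *plan matrix* has one row for each tight plan $W$. The row consists of the incidence vector of $W$, followed by the numbers $\chi_I(W)$ for $I\in\mathcal I^+$. The null space of this matrix contains the nonzero vector $(\alpha-\frac\delta n\mathbf 1,\lambda)$, where $\lambda$ is zero on the inserted intervals.

**Theorem 1.** Every non-trivial facet of $\mathbb C$ is defined by a chain inequality. A valid chain inequality defines a facet if and only if it satisfies the following conditions.

(i) For each $[a,b]\in\mathcal I$, some tight plan meets $[a,b]$ in exactly $\{a\}$, and some tight plan meets it in exactly $\{b\}$.

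(ii) The plan matrix has rank $T+|\mathcal I^+|-1$.

**Proof.** The first assertion is Proposition 2. Let $F$ be the face defined by a valid chain inequality. This inequality involves both $y$ and $z$ and has no negative $y$ coefficient, so $F$ is not a trivial facet.

*Necessity of the Conditions*

Suppose no tight plan meets $I=[a,b]$ in exactly $\{b\}$. Moving a small weight from $I$ to $[a,b-1]$ then preserves (7) for all plans. The new inequality is valid by the first claim of Proposition 1, even if its intervals do not form a chain. Since $Y_I-Y_{[a,b-1]}=z_b$, the face $F$ lies in $z_b=0$ and is not a facet. The argument for $a$ is the same, using $Y_I-Y_{[a+1,b]}=z_{a+1}+y_a-y_{a+1}$. Thus (i) is necessary.

A tight solution has a tight plan $W$ and satisfies $Y_I=\chi_I(W)$ for all $I\in\mathcal I$. If $I\cap I'$ is free, then (6) gives

$$Y_{I\cap I'}+Y_{I\cup I'}=\chi_I(W)+\chi_{I'}(W)=\chi_{I\cap I'}(W)+\chi_{I\cup I'}(W).$$

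By Proposition 1, $Y_{I\cap I'}=\chi_{I\cap I'}(W)$ as well. Hence each null vector $(\alpha',\lambda')$ of the plan matrix yields a linear form $\alpha'w+\sum\lambda'_IY_I$ that vanishes on $F$.

Distinct vectors yield distinct forms, because each member of a chain has a left end or a right end larger than that of all earlier members. If $F$ is a facet, it contains $3T-1$ affinely independent points, and by (2) they are linearly independent. The forms vanishing on $F$ then make up a space of dimension one, which proves (ii).

*Sufficiency of the Conditions*

(1) *$F$ lies in no hyperplane (8).*

Suppose first that $\gamma_t>0$, so that some member contains $t-1$ and $t$. Let $[a,b]$ be the first member with $b\ge t$; then $a\le t-1$. Take a tight plan that meets it in exactly $\{b\}$, and complete this plan for the chain $\mathcal I\cup\{[a,t-1]\}$. The completion is tight and has $y_{t-1}=0$. It has $y_t=1$, since every member containing $t$ contains $b$.

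Symmetrically, let $[a,b]$ be the last member with $a\le t-1$; then $b\ge t$. Complete a tight plan that meets it in exactly $\{a\}$ for the chain $\mathcal I\cup\{[t,b]\}$. This gives a tight solution with $y_{t-1}=1$ and $y_t=0$. The two solutions rule out all four hyperplanes for period $t$.

Now suppose that $\gamma_t=0$. It suffices to find a tight solution with $y_t=0$, since $z_t$ may then take either value. If $t$ lies in a member, then $\gamma_{t+1}>0$, and we have just found one. If $t$ lies in no member, take a tight plan that omits $t$. One exists, since otherwise $w_t-\frac1n\sum_jw_j$ would give a second independent null vector. In the completion of this plan, set $y_t=0$ and, if $t<T$, set $z_{t+1}=1$. The solution remains tight.

(2) *Some facet containing $F$ is expressed by the intervals of $\mathcal I^+$.*

By linear programming duality, CI is a positive combination of inequalities defining facets that contain $F$, plus a multiple of (2). By step (1) and Proposition 2, all these inequalities have nonnegative vectors $\beta'$, $\gamma'$ and $\varepsilon'$. These vectors therefore vanish wherever $\beta$, $\gamma$ and $\varepsilon$, respectively, vanish. Fix one such inequality, $\alpha'w+\beta'y+\gamma'z\ge\delta'$.

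Let $\mathcal I^*$ be the chain obtained from $\mathcal I$ by inserting the intersections of all crossing pairs. Split it into groups wherever two consecutive members are disjoint. Within a group, consecutive members share a left end or a right end. So the members of a group are the edges of a connected bipartite graph on their left ends and right ends.

If the group covers $[a,b]$, then $\gamma'_a=\gamma'_{b+1}=0$. Thus the total of $\beta'$ on the left ends equals the total of $\varepsilon'$ on the right ends. In a connected bipartite graph, node values with equal totals on the two sides are the node sums of some real edge weights. Hence there are real numbers $\lambda'_I$ with

$$\beta'y+\gamma'z=\sum_{I\in\mathcal I^*}\lambda'_IY_I.$$

Let $J=I\cap I'$ be an inserted intersection that is not free. Take a tight plan that meets $I$ and $I'$ but misses $J$. Its completion for $\mathcal I^*$ has $Y_J=0$. Replacing $J$ by $I\cup I'$ gives another chain, and by (6) the completion for that chain has $Y_J=1$. Both completions lie in $F$, and they agree in $w$ and in the terms for all other members of $\mathcal I^*$. Therefore $\lambda'_J=0$.

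(3) *This facet is $F$.*

The completion for $\mathcal I^+$ of every tight plan lies in $F$. So $(\alpha'-\frac{\delta'}n\mathbf 1,\lambda')$ is a null vector of the plan matrix. It is nonzero, since a facet inequality is not a multiple of (2). By (ii) it is proportional to $(\alpha-\frac\delta n\mathbf 1,\lambda)$, and the two inequalities define the same face. ∎

Thus (1)-(5) and the valid chain inequalities satisfying (i) and (ii) describe $\mathbb C$ completely.

## 4. Weighting the Partitioning Inequalities

A partitioning inequality assigns one of the variables $w_t$, $y_t$, $z_t$ to each period it uses, with coefficient 1. We add a fourth choice, which records that the machine is switched off, and we allow arbitrary nonnegative weights.

Fix $p$ with $0\le p<n$, and put $t_0=0$. Let $s=\sum_{t\le t_p}w_t-p$ be the inventory after period $t_p$. A *layout* partitions $(t_p,T]$ into a set $H$ of omitted periods, a set $Q$, and one or more intervals called *blocks*. Each block $[a,b]$ has a designated *pivot* $c\in[a,b]$. Each period in $N=(t_p,T]\setminus H$ receives an expression $x_t$ and a set $R_t$, its *reach*:

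| Position of $t$ | $x_t$ | $R_t$ |
|---|---|---|
| $t\in Q$ | $w_t$ | $\{t\}$ |
| $a\le t<c$ | $y_t-y_{t+1}+z_{t+1}$ | $[a,t]$ |
| $t=c$ | $y_c$ | $[a,b]$ |
| $c<t\le b$ | $z_t$ | $[t,b]$ |

For $(\sigma,\pi)\ge0$, the *weighted partitioning inequality* is

$$\sigma s+\sum_{t\in N}\pi_tx_t\ge1.\tag{WPI}$$

When $p=0$, we have $s=0$ and drop the coordinate $\sigma$.

For $X\subseteq N$, write $R(X)=\bigcup_{t\in X}R_t$ and $\pi(X)=\sum_{t\in X}\pi_t$. A *cover* is a pair $(i,X)$, with $i$ an integer and $0\le i\le\min(t_p,n)-p$, such that

$$i+\big|(H\cup R(X))\cap[1,t_k]\big|\ge k-p\qquad(p<k\le n).\tag{9}$$

In words, $i$ units of stock and the periods in $H\cup R(X)$ suffice for the remaining demand. The cover is *minimal* if $X$ is minimal for this $i$. Define

$$\Pi=\{(\sigma,\pi)\ge0:\ \sigma i+\pi(X)\ge1\text{ for every cover }(i,X)\}.$$

The minimal covers suffice in this definition.

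**Proposition 3.** For every minimal cover $(i,X)$, some solution has $s=i$ and has $x$ equal to the incidence vector of $X$. WPI is valid if and only if $(\sigma,\pi)\in\Pi$.

**Proof.** In any solution, $x$ is a nonnegative integer vector. Let $X$ be its support. We claim that every production period $j>t_p$ lies in $H\cup R(X)$. This is clear unless $j$ lies in a block with $y_c=0$. If $j<c$, then $y_t=1$ and $y_{t+1}=0$ for some $t\in[j,c)$. If $j>c$, then $z_t=1$ for some $t\in(c,j]$. In both cases $t\in X$ and $j\in R_t$. So $(s,X)$ is a cover, and every point of $\Pi$ gives a valid inequality.

Now let $(i,X)$ be a minimal cover. In each block, $X$ either consists of the pivot alone, or omits the pivot and has at most one period on each side of it. Turn the machine on outside the blocks and in $R(X)$, and take $z$ minimal. Produce in periods $1,\dots,p+i$ and in the first $n-p-i$ periods of $H\cup R(X)$.

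By (9) this is a solution. It has $s=i$, and $x$ is at most the incidence vector of $X$. Equality holds by minimality, since the support of $x$ gives a cover. Hence validity implies $(\sigma,\pi)\in\Pi$. ∎

Call a block $[a,b]$ with pivot $c$ *ample* if, for every $k$ with $p<k\le n$,

- each of $H\cup[a,c]$ and $H\cup[c,b]$ has at least $k-p$ periods in $[1,t_k]$, and
- $H\cup[a,b]$ has at least $k-p+1$ periods in $[1,t_k]$.

**Theorem 2.** Suppose that every block is ample, and that either $H\ne\emptyset$ or there is only one block. Then WPI defines a facet of $\mathbb C$ if and only if $(\sigma,\pi)$ is a vertex of $\Pi$. Distinct vertices define distinct facets.

**Proof.**

*Necessity of the Condition*

The affine functions $1$, $s$ (if $p\ge1$), $x_t$ for $t\in N$, and $\sum w_t-n$ are linearly independent. In particular, only the last involves $w_c$ for a pivot $c$. So every point of $\Pi$ defines a proper face, and two distinct points never define the same facet.

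If $(\sigma,\pi)$ is the midpoint of two distinct points of $\Pi$, then both of their inequalities are tight on its face. That face therefore cannot be a facet.

*Sufficiency of the Condition*

Let $(\sigma,\pi)$ be a vertex. Since $\Pi$ is closed under increasing coordinates, no coordinate of a vertex can be decreased within $\Pi$. For each pivot $c$, the pair $(0,\{c\})$ is a cover, and so $\pi_c=1$.

Call a period *open* if it lies outside the blocks or is the first period of a block. For open $t$, the variable $z_t$ does not occur in WPI. We set it to 1 unless we say otherwise.

For a block $I$, an *$I$-solution* is a solution with the following properties:

- it has $s=0$, and after $t_p$ it produces only in $I\cup H$;
- within $I$ it is on during a single interval containing the pivot, and it is off in all other blocks;
- $z_t$ is minimal whenever $t$ is not open.

Such solutions exist because $I$ is ample. They have $x_c=1$ at the pivot of $I$ and all other $x_t=0$, so they are tight.

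Let $f$ be an affine function that vanishes on all tight solutions. We write it in the following coordinates: all $w_t$, the $x_t$ for $t$ in a block, the $y_t$ for $t$ not a pivot, and the $z_t$ for open $t$. These $3T$ quantities determine $(w,y,z)$. Below we apply Lemma 1 to $[1,t_p]$ with deadlines $t_1,\dots,t_p$, and to $I\cup H$ with deadlines $t_{p+1},\dots,t_n$.

(1) *$f$ does not involve $z_t$ for open $t$, or $y_t$ for $t$ outside the blocks.*

If $t$ is outside the blocks, Lemma 1 gives an $I$-solution with $w_t=y_t=0$. Either raising $y_t$ or lowering $z_t$ leaves it feasible and tight.

For the first period $a$ of a block $I=[a,b]$, it suffices to find a tight solution with $y_a=0$, since $z_a$ may then take either value. If $a<c$, take an $I$-solution that is on during $[c,b]$.

If $a=c$, note that $y_c\ge1$ is not valid, so some other coordinate of $(\sigma,\pi)$ is positive. This coordinate cannot be decreased, so it occurs in a minimal cover of weight exactly 1. That cover omits $c$, and Proposition 3 supplies the solution.

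(2) *$f$ does not involve $y_t$ for a non-pivot period of a block.*

Fix a plan that, after $t_p$, produces only in $[c,b]\cup H$ and has $s=0$. Consider its $I$-solutions that are on during $[t,b]$, for $t=a,\dots,c$. Those for $t$ and $t+1$ differ only in the coordinate $y_t$. For periods after $c$, use a plan in $[a,c]\cup H$ and the intervals $[a,t]$ in the same way.

(3) *Up to a multiple of (2), $f=\sigma's+\pi'x-\delta'$.*

Vary the plan among $I$-solutions that are on throughout $I$. By Lemma 1, the coefficient of $w_t$ is constant on $[1,t_p]$ and constant on $I\cup H$. The second constant is the same for all blocks, because $H\ne\emptyset$ or there is only one block. Subtracting a multiple of (2) makes it zero.

(4) *$(\sigma',\pi')=\delta'(\sigma,\pi)$.*

By Proposition 3, every minimal cover of weight 1 satisfies $\sigma'i+\pi'(X)=\delta'$. We check next that $(\sigma',\pi')$ vanishes wherever $(\sigma,\pi)$ does.

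- If $\pi_t=0$ for $t$ in a block $I$, take an $I$-solution that is on throughout $I$, and raise the changeover variable in $x_t$. The result is tight, so $\pi'_t=0$.
- If $\pi_t=0$ for $t\in Q$, the $I$-solutions remain tight when we also allow production in $t$. Lemma 1 for $I\cup H\cup\{t\}$ gives $\pi'_t=0$.
- If $p\ge1$ and $\sigma=0$, modify an $I$-solution to produce in $1,\dots,p+1$ and in the first $n-p-1$ periods of $I\cup H$. This changes $s$ to 1 and leaves $x$ unchanged, so $\sigma'=0$.

Thus $(\sigma',\pi')-\delta'(\sigma,\pi)$ satisfies the homogeneous form of every minimal cover constraint and every sign constraint that is active at the vertex. It is therefore zero.

So every equation satisfied by the face is a combination of WPI and (2). The face is nonempty and proper, and hence it is a facet. ∎

### Recovering the Partitioning Inequalities

Take $p=q-1$ and $H=(t_q,T]$, and let each pivot be the first period of its block. Then one unit of stock, or any one period of $N$, is a cover. The only vertex of $\Pi$ is the all-ones vector, and its WPI is the partitioning inequality for the $q$th demand.

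In this layout, a block is ample exactly when it has at least two periods. This is condition (iii) in Magnanti and Vachani's Theorem 1. The hypothesis on $H$ is their condition (v). Theorem 2 therefore contains every partitioning facet other than the demand constraints.

For a small example with a different pivot, let $t_1=2$ and $t_2=5$, and take $p=0$ and the single block $[1,5]$ with pivot 2. The minimal covers are $\{2\}$, $\{1,3\}$, $\{1,4\}$ and $\{1,5\}$. The two vertices of $\Pi$ give the facets

$$y_1+z_2\ge1,\qquad y_2+z_3+z_4+z_5\ge1.$$

Their sum is inequality (20) of Magnanti and Vachani (1987). That inequality is therefore not a facet, contrary to a remark in the working paper.

### Facets from Subadditive Functions

Let $D$ be the number of demand periods later than period $n$. This is the largest inventory that any plan reaches. Put $h=n-D+1$, so that $t_h\ge n+1=h+D$, and call $(h,h+D]$ the *window*.

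For an integer $r\ge2$ with $4r-2\le D$, the *standard layout* has $p=0$ and $H=[1,h]\cup(t_{h+r},T]$. It has two blocks of $2r-1$ periods inside the window, each with its pivot in the middle. All remaining periods form $Q$. Since $p=0$, a cover is just a set $X$.

Every cover has $|R(X)|\ge r$, by (9) for $k=h+r$. Conversely, $X$ is a cover if $|R(X)|\ge r$ and at least $r-1$ periods of $R(X)$ lie in the window. Indeed, the count in (9) is then at least

- $\min(t_k,h)$ for $k\le h$,
- $h+r-1$ for $h<k<h+r$, and
- $h+r+t_k-t_{h+r}$ for $k\ge h+r$.

Both blocks are ample. Each half of a block has $r$ periods in the window. The required spare period comes from $\min(t_k,h)\ge k+1$ when $k<h$, and from $2r-1\ge r+1$ when $k\ge h$. So Theorem 2 applies.

Call the four sets $[a,c)$ and $(c,b]$ in the two blocks the *ramps*. Each ramp contains exactly one period whose reach has size $k$, for each $k=1,\dots,r-1$.

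Let $\Psi_r$ be the polytope of nondecreasing functions $\psi$ on $\{0,\dots,r\}$ that satisfy

$$\psi(0)=0,\qquad\psi(i)+\psi(r-i)=1,\qquad\psi(i)+\psi(j)\ge\psi(i+j)\quad(i+j\le r).$$

**Corollary 1.** In the standard layout, let $\psi\in\Psi_r$ and put $\pi_t=\psi(\min(|R_t|,r))$. Then WPI is valid. It defines a facet if and only if $\psi$ is a vertex of $\Psi_r$.

**Proof.** Extended by the value 1 beyond $r$, the function $\psi$ remains nondecreasing and subadditive. So every cover has weight at least 1. The map from $\psi$ to $\pi$ is linear and injective, so $\pi$ can be a vertex only if $\psi$ is.

Conversely, let $\psi$ be a vertex, and suppose $\pi\pm\xi\in\Pi$. Then $\xi$ sums to zero on every cover of weight 1. In particular, it vanishes at the pivots.

Periods of reach sizes $i$ and $r-i$ on different ramps form a cover of weight 1. Since there are four ramps, $\xi$ is the same function $\xi(i)$ of the reach size on all of them, and $\xi(i)+\xi(r-i)=0$. Pairing $t\in Q$ with reach size $r-1$ gives $\xi_t=\xi(1)$. Put $\xi(0)=\xi(r)=0$.

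If $\psi(i)+\psi(j)=\psi(i+j)$ with $i,j\ge1$ and $i+j<r$, then the sizes $i$, $j$, $r-i-j$ on three ramps give $\xi(i)+\xi(j)=\xi(i+j)$. If $\psi(i)=\psi(i+1)$, then $1\le i\le r-2$, because $\psi(1)\ge1/r$. The sizes $i+1$ and $r-i$ then give $\xi(i)=\xi(i+1)$.

So $\xi$ satisfies the homogeneous form of every constraint active at $\psi$, and $\xi=0$. Theorem 2 completes the proof. ∎

For example, $(\psi(1),\dots,\psi(6))=(2,2,3,4,4,6)/6$ is a vertex of $\Psi_6$. It is determined by the symmetry equations together with $\psi(1)=\psi(2)$ and $2\psi(2)=\psi(4)$.

## 5. The Number and Size of the Facets

We now construct a vertex of $\Pi$ whose weights on $Q$ satisfy a linear recurrence. Permuting these weights will give many facets. Let $\theta\approx1.3247$ be the real root of $\theta^3=\theta+1$.

**Lemma 2.** There are integers $e_{il}$, integers $v_i$ with $v_1+v_2+v_3=1$, and real numbers $\varphi_i(j,l)$, for $i,l\in\{1,2,3\}$ and $j\in\mathbb Z$, such that the numbers $\kappa_i(j,l)=v_ij+e_{il}$ have the following properties.

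(a) For each $i$, the map $\kappa_i$ is injective.

(b) The sum $\sum_ie_{i,\tau(i)}$ takes the values $5,1,2$ on the even permutations $\tau$, and $0,4,4$ on the odd ones.

(c) For all choices of $j_i$ and $l_i$, with $\mu=\sum_i\kappa_i(j_i,l_i)$,

$$\Phi:=\theta^\mu+\sum_{i=1}^3\varphi_i(j_i,l_i)\ge0 .$$

Equality holds when the $j_i$ are equal and the $l_i$ are distinct.

**Proof.** Let $\rho(x)=\theta^x-1-x\ln\theta$. This function is positive for $x\ne0$ and tends to infinity with $|x|$. The matrix

$$(d_{il})=\begin{pmatrix}0&0&0\\2&3&0\\1&0&2\end{pmatrix}$$

has the permutation sums listed in (b). Both triples in (b) add up to 8, and

$$\theta^5+\theta^2+\theta-2\theta^4-1=(\theta-1)^2(\theta^3-\theta-1)=0.$$

Hence $\rho(5)+\rho(1)+\rho(2)=\rho(0)+2\rho(4)$. The only linear relation among the six permutation matrices of order 3 equates the sum of the even ones to the sum of the odd ones. So there is a real matrix $\eta$ with $\sum_i\eta_{i,\tau(i)}=\rho(\sum_id_{i,\tau(i)})$ for every permutation $\tau$.

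Put $e_{il}=d_{il}+Gu_l$, where $u=(1,2,-3)$ and $G$ is an integer. The sum $u_{l_1}+u_{l_2}+u_{l_3}$ is zero exactly when the $l_i$ are distinct. So (b) holds. For large $G$, the entries in each row of $e$ are distinct, and

$$\sum_i\eta_{il_i}\le\rho\Big(\sum_ie_{il_i}\Big)\quad\text{for all }l_1,l_2,l_3,\tag{10}$$

with equality when the $l_i$ are distinct. Fix such a $G$.

For a large integer $K$, define

$$v=(-K,-K,2K+1),\qquad\omega_{il}=e_{il}\ln\theta+\eta_{il},\qquad\varphi_i(j,l)=-\theta^j(v_i+\omega_{il}).$$

Property (a) holds once $K$ exceeds all differences between entries of $e$.

Adding 1 to every $j_i$ multiplies $\Phi$ by $\theta$, so in (c) we may assume $j_3=0$. Then $\mu=\sum_ie_{il_i}-K(j_1+j_2)$, and substitution gives

$$\Phi=\rho(\mu)-\sum_{i=1}^3\eta_{il_i}+\sum_{i=1}^2\Big[K\rho(j_i)-(\theta^{j_i}-1)\,\omega_{il_i}\Big].$$

A bracket with $j_i=0$ vanishes, so (10) settles the case $j_1=j_2=0$.

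On the nonzero integers, $\rho(j)/(1+|\theta^j-1|)$ is bounded below by a positive constant, since it is positive and tends to 1 at $+\infty$ and to infinity at $-\infty$. So for large $K$, every bracket with $j_i\ne0$ exceeds $\sum_{i,l}|\eta_{il}|$. This gives $\Phi>0$ in the remaining cases. ∎

**Theorem 3.** There are constants $\nu>0$ and $D_0$ such that every instance with $D\ge D_0$ has at least $D^{\nu D}$ facets with the following properties.

(i) The facet is defined by a weighted partitioning inequality with two blocks.

(ii) In any inequality defining it, the coefficients of $w$ take at least $\nu D$ distinct values.

(iii) Any integer inequality defining it has a coefficient of absolute value at least $2^{\nu D}$.

**Proof.** Fix the data of Lemma 2. For an integer $M\ge10$, let $E$ be the maximum of $|\kappa_i(j,l)|$ over $0\le j\le M-5$ and all $i,l$. Put $L=2E+M+1$ and $r=3L$, so that $r=O(M)$. Choose $M$ as large as possible subject to $4r-2+M\le D$. For large $D$, we have $M=\Theta(D)$.

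Use the standard layout, and mark $M$ periods $q_1,\dots,q_M$ of $Q$ that lie in the window. Number three of the ramps $1,2,3$. For $0\le j\le M-5$, let $\langle i,j,l\rangle$ be the period of ramp $i$ whose reach has size $L-\kappa_i(j,l)$. By Lemma 2(a), these periods are distinct.

(1) *A point of $\Pi$.*

For a large number $\Lambda$, put $\delta=\Lambda r-1$ and define

$$\bar\pi_{\langle i,j,l\rangle}=\Lambda\big(L-\kappa_i(j,l)\big)+\varphi_i(j,l),\qquad\bar\pi_{q_\mu}=\Lambda+\theta^\mu-\theta^{\mu-1}.$$

Give every other period of $N$ the weight $\delta$. All weights are positive when $\Lambda$ is large.

We claim that every minimal cover $X$ has weight at least $\delta$. We may assume that $X$ consists of $\mu$ marked periods and at most one period $\langle i,j_i,l_i\rangle$ from each numbered ramp. Since $2(L+E)+M<r$, all three ramps are used. The weights of $q_1,q_2,\dots$ increase, so

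$$\bar\pi(X)\ge\Lambda|R(X)|+\sum_i\varphi_i(j_i,l_i)+\theta^\mu-1,\qquad|R(X)|=r+\mu-\sum_i\kappa_i(j_i,l_i).$$

If $|R(X)|=r$, Lemma 2(c) gives $\bar\pi(X)\ge\delta$. If $|R(X)|>r$, the same bound holds for large $\Lambda$. Hence $\bar\pi/\delta\in\Pi$.

For $0\le j\le M-5$ and a permutation $\tau$, let $X(j,\tau)$ consist of the three periods $\langle i,j,\tau(i)\rangle$ and the first $j+\sum_ie_{i,\tau(i)}$ marked periods. This set reaches exactly $r$ periods, all in the window, so it is a cover. By Lemma 2(c), its weight is exactly $\delta$.

(2) *A vertex whose weights satisfy a recurrence.*

Write $\bar\pi/\delta$ as a convex combination of vertices of $\Pi$, with positive multipliers, plus a nonnegative vector. Each of these vertices gives weight 1 to every $X(j,\tau)$, and the nonnegative vector vanishes on these sets. Since $\bar\pi_{q_2}>\bar\pi_{q_1}$, one of the vertices, say $\pi$, has $\pi_{q_2}>\pi_{q_1}$. Define

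$$g(\mu)=\pi_{q_1}+\dots+\pi_{q_\mu},\qquad\Delta_j=\pi_{q_{j+2}}-\pi_{q_{j+1}}\quad(0\le j\le M-2).$$

For $1\le\mu<M$, some $X(j,\tau)$ contains exactly the first $\mu$ marked periods. Exchanging $q_\mu$ for $q_{\mu+1}$ gives another cover. So every $\Delta_j$ is nonnegative, and $\Delta_0>0$.

Fix $j$, and add the weights of the sets $X(j,\tau)$ separately over the even and the odd permutations. Each period $\langle i,j,l\rangle$ occurs once in each sum. By Lemma 2(b),

$$g(j+5)+g(j+1)+g(j+2)=g(j)+2g(j+4).$$

Since $\Delta_j=g(j+2)-2g(j+1)+g(j)$, this says that

$$\Delta_{j+3}=\Delta_{j+1}+\Delta_j\qquad(0\le j\le M-5).$$

It follows that $\Delta_3,\Delta_5,\Delta_6,\Delta_7\ge\Delta_0$. By induction, using $\theta^3=\theta+1$,

$$\Delta_j\ge\theta^{j-7}\Delta_0>0\qquad(5\le j\le M-2).\tag{11}$$

(3) *Counting the facets and bounding their coefficients.*

By (11), the weights of $q_6,\dots,q_M$ are distinct. Permuting the marked periods maps covers to covers, because $H$ alone satisfies (9) for $k<h$, and all marked periods lie in $[1,t_h]$. So permuting these $M-5$ weights gives $(M-5)!$ distinct vertices of $\Pi$. By Theorem 2, they define distinct facets.

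In any inequality defining the facet of $\pi$, the marked production variables have coefficients $\zeta\pi_t+\zeta'$ for some $\zeta>0$ and $\zeta'$. These take at least $M-5$ values. If they are integers, then $\zeta\Delta_0\ge1$, and by (11) two of them differ by at least $\theta^{M-9}$. The same holds for each permuted vertex. Since $M=\Theta(D)$, the theorem follows. ∎

**Corollary 2.** For instances in which $D$ is at least a fixed positive fraction of $T$, the polytope $\mathbb C$ has $T^{\Theta(T)}$ facets. This holds in particular when $t_k=2k$ for all $k$.

**Proof.** Theorem 3 gives the lower bound. The bound of Fleiner, Kaibel and Rote, with $d=3T-1$, gives the upper bound. If $t_k=2k$, then $D=\lceil n/2\rceil\ge T/4$. ∎

By comparison, any class of inequalities with integer coefficients bounded by a constant, such as the partitioning inequalities, defines only $2^{O(T)}$ facets.

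## 6. Separation Problem

A linear function can be minimized over $\mathbb C$ in $O(nT)$ time by a shortest path computation whose nodes record the period, the cumulative production and the setup state. Polynomial time separation over $\mathbb C$ is therefore already known, through the equivalence of optimization and separation (Grötschel, Lovász and Schrijver, 1988). Theorem 2 adds a separation problem in at most $T$ variables whose vertex solutions are automatically facets.

Fix a layout that satisfies the hypotheses of Theorem 2 and has $\Pi\ne\emptyset$. A rational point of the relaxation (1)-(5) gives values $s^*\ge0$ and $x^*\ge0$. Solve

$$\min\{\sigma s^*+\pi x^*:(\sigma,\pi)\in\Pi\}.$$

If the value is less than 1, every optimal vertex gives a violated facet. Otherwise, the point satisfies all valid weighted partitioning inequalities for the layout.

The cover constraints can be generated as needed. Given $(\sigma,\pi)\ge0$, minimize the lefthand side of WPI over all solutions. By the proof of Proposition 3, a minimum below 1 identifies a violated cover constraint, and otherwise $(\sigma,\pi)\in\Pi$. The same equivalence then yields an optimal vertex in polynomial time.

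## 7. Conclusions

We have extended the facet theorem for partitioning inequalities to a criterion for all non-trivial facets of the single product model. For suitable layouts, the weighted partitioning facets are exactly the vertices of a covering polyhedron. When the inventory can reach a fixed fraction of the horizon, two blocks already produce $T^{\Omega(T)}$ facets with exponentially large coefficients. So for such instances no complete description in the original variables can have singly exponential size or polynomially bounded integer coefficients.

The results have limits. Theorem 1 includes a rank test and is not a closed-form list. The constants in Theorem 3 are not optimized, and it says nothing about short horizons. All the inequalities are valid for each product of the multiple product model, but we have proved facet results only for one product. Extending those results to several products, and testing computationally which layouts give useful cuts, remain for future work.
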